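# Convergence for the ground state energy of multi-matrix quantum mechanics at arbitrary coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The quantum mechanics of several Hermitian $N\times N$ matrices is usually studied at $N=\infty$, on the assumption that the ground state energy divided by $N^2$ converges. We prove this for every coercive polynomial potential, and for massive Yang–Mills matrix quantum mechanics at every coupling. No convexity or smallness is required. We also prove the Fisher information analogue of "$\limsup=\liminf$" for microstates free entropy. The proof uses a reweighting, which resembles the bad-set method of Lee, Lu and Tan from score-based generative modeling, to construct near-ground states whose score has a dimension-free Lipschitz constant. Along a Langevin trajectory, such a score has an $L^2$-accurate estimate by noncommutative polynomials, and this estimate can be reused at much larger matrix sizes.

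## 1 Introduction

Quantum systems whose coordinates are large matrices are basic models in gauge theory and string theory. Since 't Hooft [tH74], they have been studied in the limit of infinite matrix size. Collective field theory [JS80, AAKR03] and the matrix bootstrap [HHK20] are methods for computing this limit. For two or more matrices with a general interaction, we know of no proof that the limit exists. This paper gives one for the ground state energy.

### 1.1 Background

**General framework.** Let $X=(X_1,\dots,X_m)$ be a tuple of Hermitian $N\times N$ matrices, and let $\operatorname{tr}=\frac1N\operatorname{Tr}$. Give the space of tuples the Euclidean norm $|X|^2=N\sum_i\operatorname{Tr}X_i^2$, with gradient $\nabla$ and Laplacian $\Delta$. In the 't Hooft scaling, the Hamiltonian with potential $V$ and its normalized ground state energy are
$$H_N=-\Delta+N^2V,\qquad e_N(V)=N^{-2}\inf\operatorname{spec}H_N .$$
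The main case is $V(X)=\operatorname{tr}P(X)$, for a self-adjoint noncommutative polynomial $P$.

If a random tuple $X$ has density $p$, its *score* is $\nabla\ln p$ and its normalized *Fisher information* is $I(X)=N^{-2}\mathbb E|\nabla\ln p(X)|^2$. Using $\sqrt p$ as a trial wave function gives
$$e_N(V)=\inf_X\Big\{\tfrac14I(X)+\mathbb EV(X)\Big\}.\tag{1}$$
An energy bound is therefore an $L^2(p)$ bound on a score.

**Examples.** For $m=1$, the model reduces to free fermions and was solved in [BIPZ78]. For $m\ge2$ there is in general no such reduction. A standard example is the Yang–Mills potential $\mu\sum_iX_i^2-g\sum_{i<j}[X_i,X_j]^2$, studied numerically in [HHK20]. It is not convex for any $g>0$.

### 1.2 Prior work and challenges for theory

Most rigorous work concerns matrix integrals $\int e^{-N^2V}$ and related control problems. Convergence is known for weak coupling [GM06], under convexity assumptions [GS09, Dab16, Jek20], and for special interactions [Gui04]. The general question is tied to whether the $\limsup$ in Voiculescu's microstates free entropy can be replaced by a $\liminf$ [Voi02]. Closest to our approach is the work of Biane, Capitaine and Guionnet [BCG03] on large deviations for matrix Brownian motion. Their lower bound uses regular noncommutative drifts, and the difficulty is to show that such drifts suffice.

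There are two challenges. First, a good state at size $N$ does not obviously give one at size $N\ell$, since $X\otimes I_\ell$ has infinite Fisher information. Second, the score of the ground state has no evident regularity that is uniform in $N$. One cannot simply replace it by a regular approximation, because an arbitrarily small $L^2(p)$ change in a score can move the stationary distribution far from $p$ [LLT22, Appendix D].

Lee, Lu and Tan [LLT22] met the second difficulty in sampling. They exclude a bad set to turn an $L^2$ bound into a pointwise bound, which survives a change of measure. They then run Langevin Monte Carlo (LMC) with an $L^2$-accurate score from a warm start, for a moderate time only. We use LMC in a similar way, and the first of our two main steps resembles their bad-set argument.

1. We define the bad sets through a Moreau envelope and average over their threshold. This produces a near-ground state with a Lipschitz score. The regularity of the envelope is the observation behind Lasry–Lions regularization [LL86].
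2. We show that Lipschitz functions of Gaussian matrices are close to polynomials in matrices that are asymptotically semicircular over $M_N$. This answers the first challenge.

The second step is a matrix analogue of the decomposition of scalar Gaussian polynomials by De and Servedio [DS14]. It uses the flattening norms of [HP93, BLNvH25], and the principle from [BBvH23] that small covariance suppresses crossings. The link between ground states and stochastic control goes back to Holland [Hol77].

### 1.3 Notation and organization

The number $m$ is fixed. We write $\|X\|_p=(\sum_i\operatorname{tr}|X_i|^p)^{1/p}$, so that $|X|=N\|X\|_2$, and $\|X\|_{L^p}=(\mathbb E\|X\|_p^p)^{1/p}$. The operator norm is $\|\cdot\|$, and the unnormalized Hilbert–Schmidt norm is $\|\cdot\|_{\rm HS}$. The letter $G$ denotes a standard Gaussian vector for $|\cdot|$, that is, $m$ independent GUE matrices with $\mathbb E\operatorname{tr}G_i^2=1$. Scalar functions act on each matrix of a tuple by functional calculus. Constants $C$ do not depend on $N$.

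Section 2 states the convergence results, and Section 3 the results on Lipschitz functions. Section 4 gives the common framework. Complete proofs are in the appendix.

## 2 Results for matrix quantum mechanics

**Assumption 1.** $V=\operatorname{tr}P$, where $P$ is self-adjoint and one of the following holds.

1. (Coercive) $P$ has degree $2q\ge2$, and $\operatorname{tr}P(X)\ge c_0\|X\|_{2q}^{2q}-C_0$ for all $N$ and $X$, with $c_0>0$.
2. (Yang–Mills) $P=\mu\sum_iX_i^2-g\sum_{i<j}[X_i,X_j]^2$, with $\mu>0$ and $g\ge0$.

The first case includes $\sum_iX_i^{2q}+Q$ for every self-adjoint $Q$ of degree below $2q$.

### 2.1 Ground state energy

**Theorem 2.1 (Existence of the large-$N$ limit).** *Under Assumption 1, $\lim_{N\to\infty}e_N(V)$ exists and is finite.*

**Corollary 2.2 (Ground state expectations).** *For Lebesgue-almost every coercive $P$ of degree $2q$, the ground state expectation of $\operatorname{tr}Q$ converges for every $Q$ of degree at most $2q$. In the Yang–Mills case, the expectations of $\sum_i\operatorname{tr}X_i^2$ and $\sum_{i<j}\operatorname{tr}[X_i,X_j]^2$ converge for almost every $(\mu,g)$.*

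### 2.2 Fisher information of matrix models

Let $\tau$ be the law of $m$ bounded self-adjoint elements of a tracial von Neumann algebra. Random tuples $X^{(N)}$, indexed by an infinite set of sizes, form a *model* of $\tau$ if $\mathbb E|\operatorname{tr}w(X^{(N)})-\tau(w)|\to0$ for every word $w$.

**Theorem 2.3 (Independence of the subsequence).** *If $\tau$ has a model along some sequence of sizes with $\limsup I(X^{(N)})\le\Phi<\infty$, then it has a model along all sizes with the same bound.*

Both theorems follow from a result for smooth potentials. Fix a smooth odd function $\varphi$ with $0\le\varphi'\le1$, $\varphi(x)=x$ on $[-1,1]$, and $\varphi'=0$ outside $[-2,2]$. Put $\varphi_R(x)=R\varphi(x/R)$.

**Assumption 2.** For some $R,r\ge1$, some $c>0$ and some smooth real function $F$,
$$V(X)=F(\mathbf m(X))+c\|X\|_2^2,\qquad \mathbf m(X)=\big(\operatorname{tr}w(\varphi_R(X))\big)_{1\le|w|\le r}.$$
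Since $\mathbf m$ is bounded, we add a constant and assume $F\circ\mathbf m\ge0$.

**Theorem 2.4 (Smooth potentials).** *Under Assumption 2, $\lim_{N\to\infty}e_N(V)$ exists and is finite.*

## 3 Results for Lipschitz functions of Gaussian matrices

Fix a free ultrafilter $\omega$ on the sizes. In this section and in Appendix C, objects are sequences indexed by $N$, and $O(1)$ and $o(1)$ refer to limits along $\omega$. Let $\xi$ be a standard Gaussian vector, whose finite dimension may depend on $N$.

A *tensor of degree $d$* is a family $S=(S_{\alpha_1\dots\alpha_d})$ of complex $N\times N$ matrices, where each *leg* $\alpha_l$ indexes the coordinates of $\xi$. Its Wick polynomial is
$$\mathsf W(S)=\sum_\alpha S_\alpha\,{:}\xi_{\alpha_1}\cdots\xi_{\alpha_d}{:}\,.$$
For $J\subseteq[d]$, we arrange the numbers $S_\alpha(i,j)$ into two matrices:

- $S^J$ has rows $(i,\alpha_J)$ and columns $(j,\alpha_{J^c})$.
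- $S^{(J)}$ has rows $(i,j,\alpha_{J^c})$ and columns $\alpha_J$.

Set $\sigma(S)=\max_J\|S^J\|$ and $v(S)=\max_{J\ne\emptyset}\|S^{(J)}\|$, with $v=0$ in degree $0$. Call $S$ *tame* if $\sigma(S)=O(1)$ and $v(S)=o(1)$.

A *constant* is a tame tensor of degree $0$, that is, a bounded deterministic matrix. A *primitive* is a matrix $\mathsf W(S)$, where $S$ is tame, symmetric in its $d\ge1$ legs, and satisfies $\|S^J\|=o(1)$ for $\emptyset\ne J\ne[d]$. Each GUE matrix is a primitive of degree one. A *polynomial* will mean a fixed noncommutative polynomial expression in finitely many constants and primitives.

**Theorem 3.1 ($L^2$-accurate polynomial estimate).** *Suppose that $\|\mathbb Ef(\xi)\|=O(1)$ and, for a fixed $\Lambda$,*
$$\|f(x)-f(y)\|_{\rm HS}\le\Lambda N^{-1/2}|x-y|.$$
*Then for every $\delta>0$ there is a polynomial $Q$ with $\lim_\omega\|f(\xi)-Q\|_{L^2}\le\delta$.*

A polynomial can be *lifted* to size $N\ell$. Expand each primitive as $\sum_\nu C_\nu H_\nu(\xi)$ in the orthonormal product Hermite basis. Replace it by $\sum_\nu C_\nu\otimes\Gamma_\nu$, where the $\Gamma_\nu$ are independent $\ell\times\ell$ GUE matrices, shared by all primitives. Replace each constant $C$ by $C\otimes I_\ell$. Call the result $\widehat Q$. Lifting commutes with adjoints, so averaging an expression with its formal adjoint makes both $Q$ and $\widehat Q$ Hermitian.

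**Theorem 3.2 (Lifting preserves moments).** *Every polynomial $Q$ satisfies*
$$\lim_\omega\lim_{\ell\to\infty}\mathbb E\operatorname{tr}\widehat Q=\lim_\omega\mathbb E\operatorname{tr}Q .$$
*If $Q$ is an $m$-tuple of formally self-adjoint polynomials, then also*
$$\lim_\omega\limsup_{\ell\to\infty}\big|\mathbb E\,\mathbf m(\widehat Q)-\mathbb E\,\mathbf m(Q)\big|=0 .$$

## 4 Theoretical framework and proof sketches

The following theorem contains the bad-set argument. It does not involve matrices.

**Theorem 4.1 (Near-ground states with Lipschitz score).** *Let $\mathcal V:\mathbb R^n\to[0,\infty)$ be smooth, with $\|\nabla^2\mathcal V\|\le B$ and $B\ge1$. Put*
$$\mathcal E(p)=\mathbb E_p\big[\tfrac14|\nabla\ln p|^2+\mathcal V\big],\qquad\lambda=\inf_p\mathcal E(p).$$
*For every $\varepsilon\in(0,\frac12]$ there is a smooth positive density $q$, with finite moments and $2B\varepsilon^{-2}$-Lipschitz score, such that*
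$$\mathcal E(q)\le(1-\varepsilon)^{-3}(\lambda+\varepsilon n).$$

*Proof.* Let $\beta=B/\varepsilon$ and $t=\varepsilon/\beta$. Take a compactly supported density of energy at most $\lambda+\varepsilon n/2$, and let $p$ be its convolution with $N(0,\beta^{-1}I)$. Convolution does not increase Fisher information, and it raises $\mathbb E\mathcal V$ by at most $Bn/(2\beta)$. Hence $\mathcal E(p)\le\lambda+\varepsilon n$.

Let $u=\ln p$. Then $u+\beta|x|^2/2$ is the logarithm of a Laplace transform, so $\nabla^2u\succeq-\beta I$. Define
$$u_t(x)=\min_y\Big\{u(y)+\frac{|x-y|^2}{2t}\Big\}.$$
The minimizer solves $x=y+t\nabla u(y)$, and this map is a diffeomorphism because $t\beta<1$. Thus $u_t$ is smooth, with
$$\nabla u_t(x)=\nabla u(y),\qquad\nabla^2u_t(x)=\nabla^2u(y)\big(I+t\nabla^2u(y)\big)^{-1}.$$
The eigenvalues of this Hessian lie in $[-\beta/(1-\varepsilon),1/t]$, so $\|\nabla^2u_t\|\le1/t$.

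Semiconvexity of $u$ at $y$ gives the first inequality below, and semiconvexity at $x$ gives the second:
$$\frac{1-\varepsilon}{4}|\nabla u_t(x)|^2\le\frac{u(x)-u_t(x)}{2t}\le\frac{|\nabla u(x)|^2}{4(1-\varepsilon)}.\tag{2}$$

Put $D=(u-u_t)/(2t)+\mathcal V\ge0$, and define the bad sets $B_a=\{D>a\}$. Outside $B_a$, inequality (2) bounds $\frac14|\nabla u_t|^2+\mathcal V$ pointwise by $a/(1-\varepsilon)$. Excluding a single bad set would destroy smoothness, so we average over the threshold:
$$q\ \propto\ p\int_0^\infty2te^{-2ta}\,\mathbf 1_{B_a^c}\,da=p\,e^{-2tD}=e^{u_t-2t\mathcal V}.$$
Thus $q$ is a mixture of the conditioned laws $p(\cdot\mid B_a^c)$. Each of them gives $D$ a mean of at most $\mathbb E_pD$. By (2),
$$(1-\varepsilon)\,\mathbb E_q\big[\tfrac14|\nabla u_t|^2+\mathcal V\big]\le\mathbb E_qD\le\mathbb E_pD\le\frac{\mathcal E(p)}{1-\varepsilon}.$$

The score of $q$ is $s=\nabla u_t-2t\nabla\mathcal V$, with Lipschitz constant at most $1/t+2tB\le2B\varepsilon^{-2}$. Since $\mathcal V\ge0$, we have $|\nabla\mathcal V|^2\le2B\mathcal V$. Therefore
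$$\tfrac14|s|^2\le\tfrac{1+\varepsilon}4|\nabla u_t|^2+2(1+\varepsilon^{-1})t^2B\mathcal V\le\tfrac{1+\varepsilon}4|\nabla u_t|^2+\varepsilon\mathcal V .$$
This gives $\mathcal E(q)\le(1+\varepsilon)(1-\varepsilon)^{-2}\mathcal E(p)$, as required. Finally, $q$ is bounded by a multiple of $p$, so its moments are finite. ∎

We now return to matrices. A *run* with step size $h$ and time $T=Mh$ consists of square-integrable random tuples satisfying
$$y_{k+1}=y_k+hs_k+\sqrt{2h}\,G_k,\qquad0\le k<M.\tag{3}$$
Here $y_0$ is deterministic, the $G_k$ are independent standard Gaussians, and $G_k$ is independent of $(y_k,s_k)$. This is LMC with a score estimate $s_k$ that may depend on the past and on additional randomness. Its *cost* is
$$\mathcal C=\frac1M\sum_{k<M}\mathbb E\big[\tfrac14\|s_k\|_2^2+V(y_k)\big].$$

**Theorem 4.2 (LMC for a moderate time determines the energy).** *Let $V$ satisfy Assumption 2, and let $T\ge1$.*

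1. *Every run at size $N$ with $h\le1/T$ satisfies $e_N(V)\le\mathcal C+C(1+\mathcal C)T^{-1/2}$, where $C$ depends only on $V$ and $m$.*
2. *For every $\delta>0$ there are $h\le1/T$ and $\Lambda$, independent of $N$, with the following property. At every size there is a run with $\mathcal C\le e_N(V)+\delta$ in which each $s_k$ is a $\Lambda$-Lipschitz function of $(G_0,\dots,G_{k-1})$.*

*Proof sketch of Theorems 3.1 and 3.2.* A Lipschitz function is close to a Hermite expansion of bounded degree with tame coefficients. A flattening $S^J$ has only $O(N)$ large singular values. Their contribution is a finite sum of products of tensors of lower degree, and removing all such contributions leaves a primitive. In the Wick expansion of a product of primitives, only noncrossing pairings of whole factors survive. These are exactly the terms that survive in the lift.

*Proof sketch of Theorem 2.4.* Take sizes along which $e_N$ tends to its $\liminf$, and take the runs given by Theorem 4.2(2). Replace their scores by polynomial estimates, and lift. This gives runs of almost the same cost at size $N\ell$, for all large $\ell$. Theorem 4.2(1) then bounds $\limsup e_N$.

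## 5 Conclusion

We proved that the ground state energy of bosonic multi-matrix quantum mechanics has a large-$N$ limit, without convexity or weak coupling. The argument leaves several questions.

**Identifying the limit.** We obtain neither a formula nor a rate. Collective field theory suggests a variational formula in terms of Voiculescu's non-microstates Fisher information [AAKR03]. For which laws does that quantity equal the least possible $\Phi$ in Theorem 2.3?

**Matrix integrals and positive temperature.** Fixing $y_0$ discards entropy of order $N^2$. For ground states this loss is divided by the running time. For a free energy it is of leading order, so our proof does not settle the question for free entropy.

**Other models.** We have not treated massless flat directions, fermions, or the unitary variables of lattice gauge theory.

## A Computations

Under either assumption, $e_N(V)$ is bounded: $V$ is bounded below, and we may take $X=G$ in (1). The standard facts (F1)–(F4) are listed in Appendix E.

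**Lemma A.1.** *Under Assumption 2,*
$$|\mathbf m(X)-\mathbf m(Y)|\le C\|X-Y\|_1,\qquad|D^2V(X)[A,A]|\le B\|A\|_2^2,$$
*with $B\ge1$ independent of $N$. Consequently $\|\nabla^2(N^2V)\|\le B$, and $\sqrt V$ is $\sqrt{B/2}$-Lipschitz for $\|\cdot\|_2$.*

*Proof.* Write $\varphi_R(x)=\int\frac{e^{i\zeta x}-1}{i\zeta}\chi(\zeta)\,d\zeta$, where $\chi$ is a Schwartz function. For a single matrix, Duhamel's formula and Hölder's inequality give
$$\|De^{i\zeta X}[A]\|_p\le|\zeta|\|A\|_p,\qquad\|D^2e^{i\zeta X}[A,A]\|_1\le\zeta^2\|A\|_2^2 .$$
The same bounds hold for $\varphi_R$, with constants in place of the powers of $\zeta$. Since $\|\varphi_R(X)\|\le2R$, the product and chain rules give both estimates. The last claim follows from the Hessian bound and $V\ge0$. ∎

Write $\operatorname{Ent}(Y)=-\int p\ln p$ when $Y$ has density $p$.

**Lemma A.2.** *Let $(A,Z)$ be square-integrable and independent of $G$, and let $t(\theta)>0$ be smooth. Let $Y_\theta=A+\theta Z+\sqrt{t(\theta)}\,G$, with score $\rho_\theta$. Then $\rho_\theta(Y_\theta)=-t^{-1/2}\mathbb E[G\mid Y_\theta]$, and*
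$$\frac d{d\theta}\operatorname{Ent}(Y_\theta)=\frac{t'}2N^2I(Y_\theta)-\mathbb E\langle Z,\rho_\theta(Y_\theta)\rangle .$$

*Proof.* The density of $Y_\theta$ is a mixture of Gaussians. Differentiating in space gives the formula for the score. Differentiating in $\theta$ gives the continuity equation with velocity $\mathbb E[Z\mid Y_\theta]-\frac{t'}2\rho_\theta$. Apply (F3). ∎

The next lemma adapts the entropy continuity argument of [PW16] to the trace norm.

**Lemma A.3.** *Let $Y$ be square-integrable and independent of $G$. For all $\gamma,R>0$,*
$$I(\varphi_R(Y)+\gamma G)\le I(Y)+C\gamma^{-3}R^{-1/2}\big(\mathbb E\|Y\|_2^2\big)^{3/4},$$
*where $C$ depends only on $m$.*

*Proof.* Let $Z=\varphi_R(Y)-Y$. Since $|x-\varphi_R(x)|\le R^{-1/2}|x|^{3/2}$,
$$\eta:=\big(\mathbb E\|Z\|_1^{4/3}\big)^{3/4}\le mR^{-1/2}\big(\mathbb E\|Y\|_2^2\big)^{3/4}.$$
Apply Lemma A.2 with constant $t$. Trace duality, Hölder's inequality and (F2) give
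$$\big|\operatorname{Ent}(Y+Z+\sqrt tG)-\operatorname{Ent}(Y+\sqrt tG)\big|\le CN^2\eta\,t^{-1/2}.$$
Now let $t$ increase from $\gamma^2/2$ to $\gamma^2$. By Lemma A.2 and monotonicity of Fisher information, the first entropy increases by at least $\frac14\gamma^2N^2I(Y+Z+\gamma G)$. The second increases by at most $\frac14\gamma^2N^2I(Y)$. These increments differ by at most $CN^2\eta/\gamma$. ∎

**Lemma A.4.** *Under Assumption 2, $e_{N'}(V)\le e_N(V)+C(1-N/N')^{1/2}$ for $N'\ge N$.*

*Proof.* Put $\theta=N/N'$. Given a trial tuple $X$ of size $N$, let $X'=(X\oplus0)+Z$. Here $Z$ is an independent standard Gaussian of size $N'$ with its upper left $N\times N$ blocks deleted. Then
$$I(X')=\theta^3I(X)+m(1-\theta^2),\qquad\mathbb E\|Z\|_2^2=m(1-\theta^2).$$
Moreover, $\|X'\|_2^2=\theta\|X\|_2^2+\|Z\|_2^2$ and $\mathbf m(X\oplus0)=\theta\,\mathbf m(X)$. Lemma A.1 and (1) give the claim. ∎

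## B Analysis for LMC

### B.1 Proof of Theorem 4.2(1)

Let $G'$ be a further independent standard Gaussian. For $0\le\theta\le h$, define
$$Y_{kh+\theta}=y_k+\theta s_k+\sqrt{2\theta}\,G_k+T^{-1/2}G'.$$
These definitions agree at the endpoints of the steps. Lemma A.2, with $t=2\theta+1/T$, and Young's inequality give
$$N^{-2}\frac d{d\theta}\operatorname{Ent}(Y_{kh+\theta})\ge\tfrac12I(Y_{kh+\theta})-\tfrac12\mathbb E\|s_k\|_2^2 .$$
We have $\|Y_T-y_0\|_{L^2}\le2T\sqrt{\mathcal C}+\sqrt{2mT}+\sqrt{m/T}$. Gaussians maximize entropy at a given second moment, so
$$\operatorname{Ent}(Y_T)-\operatorname{Ent}(Y_0)\le mN^2\ln\big(2T^{3/2}\sqrt{\mathcal C}+3T\big).$$
Integrating over all steps yields
$$\frac1T\int_0^TI(Y_t)\,dt\le\frac1M\sum_k\mathbb E\|s_k\|_2^2+C(1+\mathcal C)T^{-1/2}.$$

The root mean square of $\|Y_{kh+\theta}-y_k\|_2$, over time and randomness, is at most $2h\sqrt{\mathcal C}+\sqrt{3m/T}$. Since $\sqrt V$ is Lipschitz,
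$$\frac1T\int_0^T\mathbb EV(Y_t)\,dt\le\frac1M\sum_k\mathbb EV(y_k)+C(1+\mathcal C)T^{-1/2}.$$
Apply (1) to each $Y_t$ and average over $t$. ∎

### B.2 Proof of Theorem 4.2(2)

Apply Theorem 4.1 with $\mathcal V=N^2V$ and $n=mN^2$. Because $e_N$ is bounded, a choice of $\varepsilon$ independent of $N$ gives a density $q$ with $\mathcal E(q)\le N^2(e_N+\delta/2)$. Its score $s$ is $L$-Lipschitz, with $L=2B\varepsilon^{-2}$.

Let $dx_t=s(x_t)\,dt+\sqrt2\,dw_t$, with $x_0\sim q$. By (F4), $x_t\sim q$ for all $t$. Hence $\|x_t-x_{kh}\|_{L^2}\le C\sqrt h$ for $kh\le t\le(k+1)h$.

Run (3) from $y_0=x_0$, with $s_k=s(y_k)$ and the same Brownian increments. The errors $d_k=\|y_k-x_{kh}\|_{L^2}$ satisfy
$$d_{k+1}\le(1+hL)d_k+CLh^{3/2},\qquad\text{so}\qquad d_k\le Ce^{LT}\sqrt h .$$
The function $(\frac14\|s\|_2^2+V)^{1/2}$ is $L$-Lipschitz for $\|\cdot\|_2$. Thus, for $h=T/M$ small enough and independent of $N$, the cost averaged over $y_0$ is at most $e_N+\delta$. Fix a value of $y_0$ that attains this bound.

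Iterating (3) shows that $y_k$ is $e^{LT}\sqrt{2T}$-Lipschitz in $(G_0,\dots,G_{k-1})$. We may take $\Lambda=Le^{LT}\sqrt{2T}$. ∎

## C Analysis for Lipschitz functions

### C.1 Products and moments

The *product* of two tensors is $(SS')_{\alpha\beta}=S_\alpha S'_\beta$. A *contraction* is obtained from the product by matching some legs of $S$ with legs of $S'$ and summing over the matched indices. The empty matching is allowed. Write $\|S\|_2^2=\sum_\alpha\operatorname{tr}S_\alpha S_\alpha^*$, and note that $\|S\|_2\le\|S^\emptyset\|\le\sigma(S)$.

**Lemma C.1.**

1. *Every contraction $R$ of $S$ and $S'$ satisfies*
$$\sigma(R)\le\sigma(S)\sigma(S'),\qquad v(R)\le\max\{v(S)\sigma(S'),\ \sigma(S)v(S')\}.$$
2. *If $J$ omits a leg of $S$ and contains a leg of $S'$, then $\|(SS')^J\|\le v(S)v(S')$.*

*Proof.* Call the matrix indices $(i,k)$ for $S$ and $(k,j)$ for $S'$, and let $\gamma$ denote the matched legs. Let $\alpha,\alpha'$ be the unmatched legs of $S$ inside and outside $J$. Define $\beta,\beta'$ in the same way for $S'$. In the factorizations below, each arrow is a flattening or its transpose, tensored with an identity.

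The matrix $R^J$ factors as
$$(j,\alpha',\beta')\xrightarrow{S'}(k,\gamma,\beta,\alpha')\xrightarrow{S}(i,\alpha,\beta),$$
with norms at most $\sigma(S')$ and $\sigma(S)$.

If $\alpha$ is nonempty, $R^{(J)}$ factors as
$$(\alpha,\beta)\xrightarrow{S}(i,k,\gamma,\alpha',\beta)\xrightarrow{S'}(i,j,\alpha',\beta'),$$
with norms at most $v(S)$ and $\sigma(S')$. Otherwise $\beta$ is nonempty, and we exchange the roles of the two tensors.

In part 2, both $\alpha'$ and $\beta$ are nonempty, and $(SS')^J$ factors as
$$(j,\alpha',\beta')\xrightarrow{S}(i,k,\alpha,j,\beta')\xrightarrow{S'}(i,\alpha,\beta),$$
with norms at most $v(S)$ and $v(S')$. ∎

By (F1), $\mathbb E\operatorname{tr}\mathsf W(S_1)\cdots\mathsf W(S_b)$ is a sum over pairings of the legs, with no pair inside a single tensor. Given a pairing, let $J_l$ be the set of legs of $S_l$ that are paired with earlier tensors. The fully contracted $N\times N$ matrix is the product of the matrices $S_l^{J_l}$, each tensored with the identity on the pairs that pass over position $l$. The contribution of the pairing therefore has absolute value at most
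$$\prod_l\|S_l^{J_l}\|.\tag{4}$$
Taking adjoints preserves $\sigma$ and $v$. In particular, for all $p<\infty$,
$$\|\mathsf W(S)\|_{L^p}\le C_{d,p}\,\sigma(S),\qquad\|\mathsf W(S)\|_{L^2}\le\sqrt{d!}\,\|S\|_2.\tag{5}$$

### C.2 Proof of Theorem 3.1

**Lemma C.2.** *Let $f$ be as in Theorem 3.1, and write $f(\xi)=\sum_d\mathsf W(S_d)$ with $S_d$ symmetric. Then each $S_d$ is tame, and*
$$\sum_{d>d_0}\|\mathsf W(S_d)\|_{L^2}^2\le2\Lambda^2/d_0 .$$

*Proof.* The derivative of $f$ has real rank at most $2N^2$ and norm at most $\Lambda N^{-1/2}$. So $\sum_\alpha\|\partial_\alpha f\|_2^2\le2\Lambda^2$, and the tail bound follows from (F1).

Fix $1\le a\le d$ and write $S=S_d$. Let $z=(z_\alpha)$ be a unit vector indexed by $a$ legs. For independent copies $\xi',\xi''$ of $\xi$, put
$$g(\xi'')=\mathbb E_{\xi'}\Big[f\Big(\frac{\xi'+\xi''}{\sqrt2}\Big)\sum_\alpha z_\alpha\,{:}\xi'_{\alpha_1}\cdots\xi'_{\alpha_a}{:}\Big].$$
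Test $g$ against a matrix of unit Hilbert–Schmidt norm. The Wick polynomial is centered, so Cauchy–Schwarz and the Poincaré inequality give $\|g(\xi'')\|_{\rm HS}\le\sqrt{a!}\,\Lambda N^{-1/2}$.

The component of $g$ of degree $d-a$ has the symmetric coefficient tensor
$$2^{-d/2}\binom da\,a!\sum_\alpha z_\alpha S_{\alpha\beta}.$$
Bessel's inequality gives $\sum_\beta\|\sum_\alpha z_\alpha S_{\alpha\beta}\|_{\rm HS}^2\le C_d\Lambda^2/N$. Hence $v(S)=O(N^{-1/2})$.

For $J\ne\emptyset$, the rows of $S^J$ with a fixed $i$ form a submatrix of the transpose of $S^{(J)}$. Stacking these $N$ blocks gives $\|S^J\|\le\sqrt N\,v(S)=O(1)$. For $J=\emptyset$, use the columns with a fixed $j$ and the matrix $S^{([d])}$. Finally, $S_0=\mathbb Ef$ is tame by assumption. ∎

Consider the sequences for which all the seminorms $\lim_\omega\|\cdot\|_{L^p}$, $p<\infty$, are finite. Let $\mathcal A$ be the closure of the polynomials in these seminorms. It is an algebra by Hölder's inequality.

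**Lemma C.3.** *Let $S$ be tame and symmetric of degree $d$, and let $1\le a<d$. There is a tame symmetric $S'$ with the following properties.*

1. *$\|S'^K\|=o(1)$ if $|K|=a$, and also if $\|S^K\|=o(1)$.*
2. *$\mathsf W(S-S')$ is a limit, in the seminorms above, of finite sums of terms $\mathsf W(UU')$, where $U$ and $U'$ are tame of degrees $a$ and $d-a$.*

*Proof.* Let $J=[a]$. For $0<\epsilon\le1$, define the tensor $R_\epsilon$ by keeping only the singular values of $S^J$ that exceed $\epsilon$. Then $R_\epsilon^J=\Pi S^J=S^J\Pi'$ for orthogonal projections $\Pi,\Pi'$. If $K\subseteq J$, then $\Pi'$ acts only on column indices of $S^K$. If $K\supseteq J$, then $\Pi$ acts only on its row indices. Thus
$$\|R_\epsilon^K\|\le\|S^K\|\qquad\text{if $K$ and $J$ are nested.}\tag{6}$$

Since $\|S^J\|_{\rm HS}^2\le N\sigma(S)^2$, at most $CN\epsilon^{-2}$ singular values are kept. Split them into batches of $N$, padding with zeros. This gives
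$$R_\epsilon^J=\sum_{b\le C\epsilon^{-2}}(S^JE_b)(E_b'S^J).$$
Here the $N$ columns of $E_b$ are right singular vectors. The $N$ rows of $E_b'$ are adjoints of left singular vectors, divided by the singular values. So $\|E_b\|\le1$ and $\|E_b'\|\le1/\epsilon$.

Read the two factors as tensors $U_b,U_b'$ of degrees $a$ and $d-a$, so that $R_\epsilon=\sum_bU_bU_b'$. For $K\subseteq J$, we have, up to reindexing,
$$U_b^K=S^K(E_b\otimes I),\qquad U_b^{(K)}=(E_b^{\mathsf T}\otimes I)S^{(K)}.$$
Hence $\sigma(U_b)\le\sigma(S)$ and $v(U_b)\le v(S)$. Symmetrically, the same bounds hold for $U_b'$ with an extra factor $1/\epsilon$. Lemma C.1 now gives
$$v(R_\epsilon)\le C\epsilon^{-3}v(S),\qquad\|R_\epsilon^K\|\le C\epsilon^{-3}v(S)^2\quad\text{if $K$ and $J$ are not nested.}\tag{7}$$

We next let the threshold tend to zero slowly. Put $\mu_N(\epsilon)=\|R_\epsilon\|_2^2$ and $\mu=\lim_\omega\mu_N$. The function $\mu$ is bounded and nonincreasing. Let $j_N$ be the largest integer $j\le N$ such that
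$$j^4v(S)\le1\qquad\text{and}\qquad|\mu_N(1/j)-\mu(1/j)|\le1/j,$$
with $j_N=1$ if there is none. Each fixed $j$ qualifies for $\omega$-most $N$, so $j_N\to\infty$ along $\omega$.

Set $R=R_{1/j_N}$. By (6) and (7), $R$ is tame, and $\|R^K\|=o(1)$ whenever $K$ and $J$ are not nested. For fixed $\epsilon$,
$$\lim_\omega\|R-R_\epsilon\|_2^2=\mu(0+)-\mu(\epsilon),\qquad\lim_\omega\sigma(R-R_\epsilon)\le2\lim_\omega\sigma(S).$$
By (5) and interpolation, $\mathsf W(R_\epsilon)\to\mathsf W(R)$ in every seminorm as $\epsilon\to0$.

For each $J'$ of size $a$, let $R_{J'}$ be the same truncation of $S^{J'}$. By symmetry of $S$, this is a permutation of the legs of $R$. The tensor
$$S'=S-\sum_{|J'|=a}R_{J'}$$
is tame and symmetric, and $\mathsf W(S-S')=\binom da\mathsf W(R)$. This proves part 2.

Distinct sets of equal size are not nested. So if $|K|=a$, then $\|S'^K\|\le1/j_N+o(1)$. If $\|S^K\|=o(1)$, then every $\|R_{J'}^K\|$ is $o(1)$, by (6) or (7). This proves part 1. ∎

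*Proof of Theorem 3.1.* We show by induction on $d$ that $\mathsf W(S)\in\mathcal A$ for every tame $S$ of degree $d$. Degrees $0$ and $1$ hold by definition.

For $d\ge2$, symmetrize $S$, which preserves tameness and $\mathsf W(S)$. Apply Lemma C.3 for $a=1,\dots,d-1$ in turn. What remains is a primitive. It therefore suffices to treat $\mathsf W(UU')$ for tame $U,U'$ of positive degrees adding up to $d$.

By the product formula (F1), $\mathsf W(UU')$ equals $\mathsf W(U)\mathsf W(U')$ minus Wick polynomials of contractions of degree below $d$. Those contractions are tame by Lemma C.1. All these terms lie in $\mathcal A$ by induction. The theorem now follows from Lemma C.2. ∎

### C.3 Proof of Theorem 3.2

Multiplying a primitive by a constant gives a primitive. So it suffices to consider a word $\mathsf W(S_1)\cdots\mathsf W(S_b)$ in primitives, and its expansion into pairings.

*Split factors are negligible.* Suppose the legs of some $S_l$ are paired with at least two different tensors. Rotate the trace so that one of them precedes $S_l$ and another follows it. Then $J_l$ is nonempty and proper, so (4) is $o(1)$. The remaining terms pair whole tensors.

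*Crossings are negligible.* Take a pairing of whole tensors that has a crossing. Whenever two adjacent tensors are paired, contract them to a constant and absorb it into a neighbor. We reach a nonempty word in which no adjacent tensors are paired.

Let $S'$ be the first tensor that is paired with an earlier one, and let $S$ be its predecessor. All legs of $S$ go to the right of $S'$, and all legs of $S'$ go to the left of $S$. Treat $SS'$ as one tensor in (4). By Lemma C.1(2), the term is $O(v(S)v(S'))=o(1)$.

*Comparison with the lift.* Write $\mathsf W(S_l)=\sum_\nu C_{l,\nu}H_\nu$. Summing over the matchings of legs between two paired tensors gives their covariance,
$$\mathbb E[\mathsf W(S_l)\otimes\mathsf W(S_{l'})]=\sum_\nu C_{l,\nu}\otimes C_{l',\nu}.$$
Up to $o(1)$, the expected trace is therefore
$$\sum_{\pi}\ \sum_{\nu\text{ constant on the pairs of }\pi}\operatorname{tr}(C_{1,\nu_1}\cdots C_{b,\nu_b}),\tag{8}$$
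where $\pi$ ranges over noncrossing pairings of $[b]$. By (F2), expression (8) is exactly the limit of the lifted expected trace as $\ell\to\infty$. This proves the first assertion.

There are at most $2^b$ noncrossing pairings, and a pair of tensors of degree $d$ has $d!$ matchings. By (4), each self-adjoint polynomial $Q_i$ thus has a constant $\kappa\ge1$ with $\lim_\omega\mathbb E\operatorname{tr}Q_i^{2j}\le\kappa^{2j}$ for all $j$. The same bounds hold for the limiting moments of $\widehat Q_i$.

Choose a scalar polynomial $g$ within $\epsilon$ of $\varphi_R$ on $[-2\kappa,2\kappa]$. For all large $j$ and all real $x$,
$$|g(x)-\varphi_R(x)|^r\le\epsilon^r+C\Big(\frac x{2\kappa}\Big)^{2j},$$
with $C$ independent of $j$. Letting $j\to\infty$ after the other limits shows that $g(Q_i)-\varphi_R(Q_i)$ has limiting $L^r$ norm at most $\epsilon$. The same holds for $\widehat Q_i$. Apply the first assertion to words in the $g(Q_i)$, use Hölder's inequality, and let $\epsilon\to0$. ∎

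## D Analysis for the large-$N$ limit

### D.1 Proof of Theorem 2.4

Let $e=\liminf e_N(V)$, and choose $\omega$ with $\lim_\omega e_N(V)=e$. Fix $\delta\in(0,1)$. Choose $T$ so that the error in Theorem 4.2(1) is at most $\delta$ whenever $\mathcal C\le e+5$. Take the runs from Theorem 4.2(2). Their parameters $h,M,\Lambda$ do not depend on $N$.

**Bounding the means.** Let $a_k=\mathbb Ey_k$. Since $V\ge c\|\cdot\|_2^2$, we have $\|a_k\|_2^2\le M\mathcal C/c$ for $k<M$. Obtain $a_k'$ by clipping the eigenvalues of $a_k$ to $[-b,b]$, and define
$$y_k'=y_k-a_k+a_k',\qquad s_k'=s_k-\mathbb Es_k+\frac{a_{k+1}'-a_k'}h .$$
This is again a run.

Clipping is the metric projection onto a convex set containing $0$, and $\mathbb Es_k=(a_{k+1}-a_k)/h$. So neither $\mathbb E\|y_k\|_2^2$ nor $\mathbb E\|s_k\|_2^2$ increases. Also $\|a_k-a_k'\|_1\le\|a_k\|_2^2/b$. By Lemma A.1, for a large $b$ independent of $N$, the cost rises by at most $\delta$.

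We drop the primes. Now $y_0$ and all $\mathbb Es_k$ have bounded operator norm, and $\lim_\omega\mathcal C\le e+2\delta$.

**Estimating the score.** For any run, put
$$\overline{\mathcal C}=\frac1M\sum_{k<M}\Big[\tfrac14\mathbb E\|s_k\|_2^2+c\,\mathbb E\|y_k\|_2^2+F(\mathbb E\,\mathbf m(y_k))\Big].$$
In the present runs, $\mathbf m(y_k)$ is an $O(1/N)$-Lipschitz function of the Gaussian noise. The Poincaré inequality gives $\overline{\mathcal C}=\mathcal C+o(1)$.

Apply Theorem 3.1 to each matrix in $s_k$, with $\xi=(G_0,\dots,G_{k-1})$. Replace $s_k$ by the resulting formally self-adjoint polynomials, and redefine $y_k$ by (3). The estimates are functions of the noise, so an $L^2$ error $\eta$ in each $s_k$ changes each $y_k$ by at most $T\eta$ in $L^2$. For small $\eta$, we obtain runs with $\lim_\omega\overline{\mathcal C}\le e+3\delta$ in which all $s_k$ and $y_k$ are polynomials.

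**Lifting the run.** Regard all these polynomials as functions of $(G_0,\dots,G_{M-1})$, extending their tensors by zero, and lift them together.

Tensor products of orthonormal bases of Hermitian matrices form an orthonormal basis of the Hermitian matrices of size $N\ell$. So the $\widehat G_k$ are exactly independent standard Gaussians of size $N\ell$. The pair $(\widehat y_k,\widehat s_k)$ uses only those $\Gamma_\nu$ for which $H_\nu$ depends on $G_0,\dots,G_{k-1}$ alone. It is therefore independent of $\widehat G_k$, and the lift is a run.

By Theorem 3.2, we can fix one $N$ for which the lifted runs satisfy $\limsup_\ell\overline{\mathcal C}\le e+4\delta$. For this $N$, each $\widehat y_k$ is a fixed polynomial, with matrix coefficients, in finitely many $\Gamma_\nu$. The gradient of $\mathbf m(\widehat y_k)$ is bounded by $\ell^{-1}$ times a polynomial in their operator norms. By the Poincaré inequality and (F2), the lifted runs have $\mathcal C-\overline{\mathcal C}\to0$ as $\ell\to\infty$.

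Theorem 4.2(1) gives $\limsup_\ell e_{N\ell}(V)\le e+5\delta$. Lemma A.4 extends this bound from multiples of $N$ to all sizes. Let $\delta\to0$. ∎

### D.2 Proof of Theorem 2.1 and Corollary 2.2

Add a constant to $P$ so that $V\ge1+c_0\|X\|_{2q}^{2q}$, taking $q=1$ and $c_0=\mu$ in the Yang–Mills case. In particular, $\|X\|_2^2\le CV(X)$.

**Lemma D.1.** *Under Assumption 1, the following hold.*

1. *$\mathbb E_GV(X+\gamma G)\le(1+C\gamma)V(X)$ for $0<\gamma\le1$.*
2. *If $\mathbb EV(X^{(N)})$ is bounded, then*
$$\limsup_{R\to\infty}\lim_\omega\mathbb EV(\varphi_R(X^{(N)}))\le\lim_\omega\mathbb EV(X^{(N)}).$$

*Proof.* In the coercive case, part 1 follows from
$$|V(X+\gamma G)-V(X)|\le C\gamma\big(1+\|X\|_{2q}+\|G\|_{2q}\big)^{2q}.$$
In the Yang–Mills case, put $\|G\|=\max_i\|G_i\|$. Each commutator changes in $\|\cdot\|_2$ by at most $C\gamma\|G\|(\|X\|_2+\|G\|)$, and part 1 follows from (F2).

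For part 2 in the Yang–Mills case, work in an eigenbasis of $X_i$. Since $\varphi_R$ is 1-Lipschitz, $\|[\varphi_R(X_i),Y]\|_2\le\|[X_i,Y]\|_2$. Applying this twice gives $V\circ\varphi_R\le V$.

In the coercive case, let
$$\kappa(R)=\lim_\omega\sum_i\mathbb E\operatorname{tr}\big[X_i^{2q}\mathbf 1_{|X_i|\le R}\big].$$
This increases to a finite limit $\kappa_\infty$. For $R'>R\ge1$, write $X-\varphi_R(X)=Z'+Z''$, where $Z'$ comes from eigenvalues of absolute value at most $R'$ and $Z''$ from the rest.

All pieces are bounded in $L^{2q}$, and $\lim_\omega\|Z'\|_{L^{2q}}^{2q}\le\kappa_\infty-\kappa(R)$. By Hölder's inequality, deleting $Z'$ changes $\lim_\omega\mathbb EV$ by at most $C(\kappa_\infty-\kappa(R))^{1/(2q)}$.

Next expand $V(\varphi_R(X)+Z'')$. It consists of $V(\varphi_R(X))$, the top-degree part $\operatorname{tr}P_{\rm top}(Z'')$, and terms with $j$ factors $Z''$, where $1\le j<2q$. Scaling the coercivity bound shows that $\operatorname{tr}P_{\rm top}\ge0$. Each term of the last kind has expected absolute value at most
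$$C(R)\max_i\mathbb E\operatorname{tr}|Z_i''|^j\le C(R)/R'.$$
Let $R'\to\infty$, and then $R\to\infty$. ∎

*Proof of Theorem 2.1.* Choose $\omega$ with $\lim_\omega e_N(V)=e:=\liminf e_N(V)$. For $0<c\le1$, the potential
$$\widetilde V=V\circ\varphi_R+c\|\cdot\|_2^2$$
satisfies Assumption 2. Use near-minimizers of (1) for $V$ as trial states for $\widetilde V$. Theorem 2.4 and Lemma D.1(2) give
$$\lim_Ne_N(\widetilde V)=\lim_\omega e_N(\widetilde V)\le e+Cc+\epsilon_R,$$
where $\epsilon_R\to0$ as $R\to\infty$.

For large $R$ and all large $N$, near-minimizers $Y$ for $\widetilde V$ therefore satisfy $\mathbb E\|Y\|_2^2\le C/c$. Use $\varphi_R(Y)+\gamma G$ as a trial state for $V$. Lemmas A.3 and D.1(1) give
$$\limsup_Ne_N(V)\le(1+C\gamma)(e+Cc+\epsilon_R)+C\gamma^{-3}c^{-3/4}R^{-1/2},$$
with $C$ independent of $c,\gamma,R$. Let $R\to\infty$, and then $c,\gamma\to0$. ∎

*Proof of Corollary 2.2.* By Hölder's inequality, the coercive polynomials of degree $2q$ form an open convex subset of the self-adjoint polynomials of degree at most $2q$. By (1), the limit $e(P)$ is concave there, so it is differentiable almost everywhere.

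For self-adjoint $Q$, the ground state expectation at $P$ satisfies
$$e_N(P+\theta Q)\le e_N(P)+\theta\langle\operatorname{tr}Q\rangle_N .$$
At a point of differentiability, let $N\to\infty$, and then let $\theta\to0$ from each side. This gives $\langle\operatorname{tr}Q\rangle_N\to\partial_Qe(P)$. The same argument applies to the parameters $(\mu,g)$. ∎

### D.3 Proof of Theorem 2.3

Fix an even $r$, numbers $c,\gamma\in(0,1)$ and $b\ge1$, and an $R\ge1$ larger than the norms of the elements with law $\tau$. Let
$$V(X)=b\sum_{1\le|w|\le r}\big|\operatorname{tr}w(\varphi_R(X))-\tau(w)\big|^2+c\|X\|_2^2 .$$

In the given model, the mean spectral law of each $X_i$ converges, with all its moments, to a measure supported in $(-R,R)$. Hence $\|X-\varphi_R(X)\|_{L^r}\to0$. The first term of $V$ is bounded and tends to zero in probability. Thus $\liminf e_N(V)\le\Phi/4+Cc$.

By Theorem 2.4, at every large size there is a $Y$ with
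$$\tfrac14I(Y)+\mathbb EV(Y)\le\Phi/4+(C+1)c .$$
The moments of $\varphi_R(Y)$ up to degree $r$ are then within $Cb^{-1/2}$ of those of $\tau$, in mean. In particular, $\|\varphi_R(Y)\|_{L^r}\le C_r$.

Put $Y'=\varphi_R(Y)+\gamma G$. By Hölder's inequality, its moments up to degree $r$ are within $C_r(b^{-1/2}+\gamma)$ of those of $\tau$, in mean. Lemma A.3 gives
$$I(Y')\le\Phi+Cc+C\gamma^{-3}c^{-3/4}R^{-1/2}.$$
These constants do not depend on $b,c,\gamma,R$. Choose $c,\gamma$ small, and then $b,R$ large, so that both errors are below $1/r$. A diagonal argument in $r$ gives the required model. ∎

## E Useful facts

**(F1) Gaussian polynomials** [Jan97]. A Lipschitz function of a standard Gaussian vector, with Hermite components $f_d$, satisfies $\sum_dd\,\mathbb E|f_d|^2=\mathbb E|\nabla f|^2$. The Poincaré inequality $\operatorname{Var}f\le\mathbb E|\nabla f|^2$ holds for locally Lipschitz $f\in L^2$. The expectation of a product of Wick monomials is the sum, over pairings with no pair inside one monomial, of the products of the covariances. The product $\mathsf W(S)\mathsf W(S')$ is the sum of $\mathsf W(R)$ over the contractions $R$ given by all partial matchings of the legs.

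**(F2) GUE matrices** [AGZ10]. Every moment of the operator norm of a normalized GUE matrix is bounded uniformly in its size. For independent GUE matrices of size $\ell\to\infty$, the quantity $\mathbb E\operatorname{tr}(\Gamma_{\nu_1}\cdots\Gamma_{\nu_b})$ converges to the number of noncrossing pairings of $[b]$ that pair only equal labels.

**(F3) Entropy and Fisher information** [AGS08, Chapter 10]. Adding an independent random vector does not increase Fisher information. Suppose that densities $p_\theta$, with finite entropy and second moment, solve $\partial_\theta p+\nabla\cdot(pb)=0$, and that $\iint(|b|^2+|\nabla\ln p|^2)\,p\,dx\,d\theta<\infty$. Then their entropy is absolutely continuous in $\theta$, with derivative $-\int\langle b,\nabla\ln p\rangle\,p$.

**(F4) Langevin diffusion.** If a smooth positive probability density $q$ has a globally Lipschitz score, then $dx_t=\nabla\ln q(x_t)\,dt+\sqrt2\,dw_t$ has a unique global strong solution, and $q$ is stationary for it.
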